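\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\proph{\textbf{PROPH}}
\newcommand\eproph{\textbf{EPROPH}}
\newcommand\Ex{\mathbb{E}}
\DeclareMathOperator\Span{span}

\begin{document}
\title{Tight Bounds on Adaptivity in Matroid Prophet Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matroid prophet inequalities in which the gambler posts thresholds and has to take every item that passes its threshold and keeps the selection independent. For non-adaptive thresholds, the worst-case competitive ratio on $n$ items was known to lie between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We prove that it is $\Theta(\log n)$, even for binary matroids.

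We then determine how the worst-case ratio on matroids of rank $r$ improves when the gambler may post $t\le r$ threshold vectors in succession. It is $\Theta(1+\log(r/t))$ in adversarial order and $\Theta(1+\log r/\log(2t))$ in random order. Time-dependent thresholds fixed in advance give $\Theta(\log r/\log\log r)$ in random order. Finally, the optimal non-adaptive ratio for $k$-column sparse matroids is $\Theta(k)$; the previous upper bound was exponential in $k$. All our lower bounds hold for matroids representable over any prescribed field.
\end{abstract}

\section{Introduction}

In the \emph{prophet inequality problem}, $n$ items with independent non-negative values are shown to a \emph{gambler} one at a time. The gambler knows the distributions, and must take or leave each item as soon as its value is revealed. The benchmark is a \emph{prophet}, who sees all values before choosing. If only one item may be taken, the gambler can secure half of the prophet's expected value~\cite{KS77}, and one threshold computed in advance is enough for this~\cite{SC84}.

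In the \emph{matroid prophet inequality problem}, the chosen items have to be independent in a given matroid. Kleinberg and Weinberg~\cite{KW12} showed that the factor $2$ survives. Their mechanism recomputes all thresholds after every selection, so on a matroid of rank $r$ it may use $r$ different threshold vectors. Thresholds serve as prices in mechanism design, and there it matters whether they can be posted once and left alone~\cite{CHMS10,CGKM20}. Mechanisms that do so are called \emph{non-adaptive}.

One can keep the thresholds fixed by imposing a \emph{subconstraint}, which lets the gambler refuse some feasible items that pass their thresholds. This gives the ratio $4$~\cite{FSZ21} and even $2$~\cite{KP26}. However, each such refusal amounts to raising a threshold to $+\infty$ during the process. Without subconstraints, constant ratios are known for special classes, including graphic~\cite{CGKM20,Jia26a}, regular~\cite{PS23} and laminar matroids~\cite{PS23,Jia26b}. Feldman, Svensson and Zenklusen~\cite{FSZ21} showed that no constant works for all matroids.

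Chawla, Goldner, Karlin and Miller~\cite[Open Problem 2]{CGKM20} asked how the non-adaptive guarantee deteriorates as the matroid becomes more complex. We answer this up to constant factors when complexity is measured by the number of items, by the rank, or by column sparsity. We also determine how many changes of thresholds are needed to repair the loss.

\subsection{Our results}

We start from the following known bounds.

\begin{theorem}[\textbf{General Matroids}~\cite{CHMS10,FSZ21}]\label{thm:known}
Matroids of rank $r\ge2$ admit $O(\log r)$-competitive non-adaptive mechanisms. On some gammoids with $n$ items, every non-adaptive mechanism has ratio $\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{theorem}[\textbf{$k$-Column Sparse Matroids}~\cite{PS23}]\label{thm:known_sparse}
Every $k$-column sparse matroid admits a non-adaptive mechanism with ratio $2^{k+2}k$.
\end{theorem}

Our first result closes the gap in Theorem~\ref{thm:known}.

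\begin{theorem}[\textbf{Non-Adaptive Mechanisms}]\label{thm:static}
For every field $\mathbb F$ and every integer $\ell\ge2$, there is an instance on an $\mathbb F$-representable matroid with at most $2^{17\ell}$ items, together with an arrival order, for which every non-adaptive mechanism has ratio at least $\ell/14$. This holds even if the mechanism knows the order.
\end{theorem}

So the worst-case non-adaptive ratio is $\Theta(\log n)$ in terms of the number of items and $\Theta(\log r)$ in terms of the rank. Pashkovich and Sayutina~\cite{PS23} obtained a constant ratio for each proper minor-closed class of $\mathbb F_p$-representable matroids, assuming a structural hypothesis of Geelen, Gerards and Whittle. Theorem~\ref{thm:static} shows that the class of all $\mathbb F_p$-representable matroids is as hard as the class of all matroids, up to a constant factor.

A \emph{$t$-round mechanism} posts at most $t$ threshold vectors in succession. It may use everything seen so far to decide when to post the next vector and what to post. The case $t=1$ gives the non-adaptive mechanisms, and the case $t=r$ includes the mechanism of~\cite{KW12}. The \emph{optimal ratio} below is the best ratio that can be guaranteed on all instances of rank at most $r$.

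\begin{theorem}[\textbf{Adversarial Order}]\label{thm:adversarial}
For $1\le t\le r$, the optimal ratio of $t$-round mechanisms in adversarial order is $\Theta(1+\log(r/t))$.
\end{theorem}

\begin{theorem}[\textbf{Random Order}]\label{thm:random}
For $1\le t\le r$, the optimal ratio of $t$-round mechanisms in uniformly random order is $\Theta(1+\log r/\log(2t))$.
\end{theorem}

Thus a constant ratio in adversarial order requires $\Omega(r)$ rounds, as many as Kleinberg and Weinberg use up to a constant factor. In random order, $r^{\Omega(1)}$ rounds are necessary and sufficient.

In random order one can also change thresholds without any feedback. A \emph{scheduled mechanism} fixes in advance a threshold for every item and every possible arrival time.

\begin{theorem}[\textbf{Scheduled Mechanisms}]\label{thm:scheduled}
For $r\ge4$, the optimal ratio of scheduled mechanisms under independent uniform arrival times is $\Theta(\log r/\log\log r)$.
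\end{theorem}

The constants in Theorems~\ref{thm:adversarial}--\ref{thm:scheduled} are absolute, and the lower bounds hold for matroids representable over any prescribed field. Our last result replaces the exponential bound of Theorem~\ref{thm:known_sparse} by the correct order.

\begin{theorem}[\textbf{$k$-Column Sparse Matroids}]\label{thm:sparse}
Every $k$-column sparse matroid admits a $192k$-competitive non-adaptive mechanism. Over every field there is a $k$-column sparse instance, together with an arrival order, for which every non-adaptive mechanism has ratio at least $k/6$.
\end{theorem}

We do not optimize constants, and we make no claims about running time.

\section{Comparison to known results}

The idea of defeating fixed thresholds by many levels of values, where cheap items span expensive ones, is due to~\cite{FSZ21}. Nested subspaces with geometrically growing values were also used by Dughmi, Kalayci and Patel~\cite{DKP23}, who proved a logarithmic bound on binary matroids for values that are only pairwise independent. Our values are fully independent.

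The obstacle to a tight bound is the following. To have $\Omega(\log r)$ levels, consecutive ranks can grow only by a constant factor. The gambler can then thin out a level by a larger constant, so that it no longer spans the next one, and may hope to do this on all levels at once. We prevent this by placing the items at the leaves of binary trees, so that closer leaves differ by a vector in a smaller and more valuable subspace. Any $2^{-d}$ fraction of a level then blocks every more valuable level at distance greater than $2d$. One construction gives the lower bounds in Theorems~\ref{thm:static}--\ref{thm:scheduled}.

Our upper bounds for general matroids combine known mechanisms with the grouping of values used in~\cite{BIK07,CHMS10}. In adversarial order we run the mechanism of~\cite{KW12} on a truncation. In random order we simulate the subconstraint of~\cite{FSZ21} with information that may be one round out of date. Random order with unrestricted adaptivity was studied for matroids in~\cite{EHKS18}. For a single item, time-dependent thresholds were studied in~\cite{EHLM17,CSZ21}, and a bounded number of thresholds in~\cite{PST22}.

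For $k$-column sparse matroids, Soto~\cite{Sot13} gave an $O(k)$-competitive secretary algorithm, which uses a subconstraint. The non-adaptive mechanisms in~\cite{CGKM20,PS23} protect each item by one coordinate and a random cut. We instead protect whole levels of a chain of subspaces. The chain and the potential used to analyze it are adapted from~\cite{FSZ21}. The new ingredient is a chain of coordinate sets that is built at the same time.

\section{Preliminaries}

Logarithms are in base $2$ unless written $\ln$. We use standard matroid notation: $r_M$ is the rank function of $M$, and $P_M$ is the convex hull of the characteristic vectors of its independent sets. A matroid is \emph{$k$-column sparse} if it is represented over some field by vectors with at most $k$ nonzero coordinates each.

\subsection{Prophet inequality}

An \emph{instance} consists of a matroid $M$ on a set $E$ of $n$ items and independent non-negative values $X_e$, $e\in E$, with finite means. Let $\proph_M$ be the largest total value of an independent set, and let $\eproph_M:=\Ex[\proph_M]$. We assume that $\eproph_M>0$. A mechanism is \emph{$\alpha$-competitive}, or has \emph{ratio} at most $\alpha$, if its expected value is at least $\eproph_M/\alpha$.

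In \emph{adversarial order} this guarantee has to hold for every fixed order, and the mechanism is not told the order. Our lower bounds hold even when it is told. In \emph{random order} the items arrive at independent uniform times in $[0,1]$, independently of their values.

\subsection{Mechanisms}

A \emph{threshold vector} gives each item a threshold in $[0,+\infty]$ and says whether a value equal to that threshold passes. An item is \emph{admitted} if its value passes the threshold in force when it arrives. It is \emph{selected} if it is admitted and is independent together with the items selected earlier.

\begin{definition}
A \emph{$t$-round mechanism} posts a threshold vector before the first arrival and replaces it at most $t-1$ times, always between arrivals. Its decisions may depend on the identities and values of all earlier items. A \emph{non-adaptive mechanism} is a $1$-round mechanism. A \emph{scheduled mechanism} chooses, before the first arrival, a threshold vector as a measurable function of time. All mechanisms know the instance and may be randomized.
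\end{definition}

In random order, the sorted list of arrival times is independent of the permutation and the values. A $t$-round mechanism can therefore sample this list itself, so it makes no difference whether it has a clock. In lower bounds we fix the random choices of the mechanism and treat it as deterministic.

At every moment the selected items form a basis of the set $A$ of admitted items. We use two consequences throughout. An admitted item is selected exactly when it is not spanned by the items admitted before it. Also, exactly $|A|-r_M(A)$ items of $A$ are not selected.

\subsection{Ex-ante relaxation}\label{sec:exante}

We recall the standard reduction~\cite{FSZ21,CGKM20,PS23}. Let $x_e$ be the probability that the prophet takes $e$. Then $x\in P_M$. Items with $x_e=0$ get the threshold $+\infty$ and are removed, so no loops remain. Let $v_e$ be the mean of $X_e$ on its top $x_e$-quantile. No event of probability $x_e$ gives a larger conditional mean, and hence
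\[
V:=\sum_{e\in E}x_ev_e\ge\eproph_M .
\]

Let $0\le y\le x$. Give each item the threshold of its top $x_e$-quantile, randomizing the rule for ties if needed, and replace it by $+\infty$ with probability $1-y_e/x_e$. Make these choices independently. We call the result the \emph{$y$-thresholds}, and we call an item \emph{live} if it passes its $y$-threshold. The set $R(y)$ of live items contains each $e$ independently with probability $y_e$, and $\Ex[X_e\mid e\text{ is live}]=v_e$. If a mechanism admits only live items and uses the values only through $R(y)$, we may therefore count each selected item $e$ as having value $v_e$.

We need the greedy online contention resolution scheme for matroids.

\begin{proposition}[\cite{FSZ21}]\label{prop:ocrs}
Let $M$ be loopless, $0<b<1$ and $y\in bP_M$. There is a nonempty family $\mathcal J$ of independent sets, closed under taking subsets, with the following property. For each item $e$, with probability at least $1-b$, every $J\in\mathcal J$ contained in $R(y)\setminus\{e\}$ satisfies $J\cup\{e\}\in\mathcal J$.
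\end{proposition}

If we greedily build a member of $\mathcal J$ from the live items, then $e$ enters it with probability at least $(1-b)y_e$. In particular,
\begin{equation}\label{eq:nullity}
\Ex\bigl[|R(y)|-r_M(R(y))\bigr]\le b\sum_{e}y_e\qquad\text{for all }y\in bP_M .
\end{equation}

\section{Representable matroids}\label{sec:lower}

This section contains the lower bounds for Theorems~\ref{thm:static}--\ref{thm:scheduled}. Fix a field $\mathbb F$ and an integer $\ell\ge2$.

\subsection{The construction}

For $1\le j\le\ell$ let
\[
N_j:=2^{8(\ell+j)},\qquad V_j:=\mathbb F^{N_j},\qquad F_j:=V_1\oplus\dots\oplus V_j .
\]
We regard all these spaces as subspaces of $F_\ell$. Note that $\dim F_j\le2N_j$.

\emph{Level} $j$ consists of $N_j$ complete binary trees of height $j-1$. Leaves have height $0$ and roots have depth $0$. The roots of level $j$ are labelled by the $N_j$ unit vectors of $V_j$. A non-root node of height $h$ is labelled by a $0/1$ vector of $V_{h+1}$, to be chosen in Lemma~\ref{lm:labels}.

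The items are the leaves. The vector $\phi(e)$ of a leaf $e$ is the sum of the labels on its path to the root, and $M_\ell$ is the matroid represented by $\phi$. Let $E_j$ be the set of items of level $j$. Each item of $E_j$ is independently \emph{active} with probability $p_j:=2^{1-j}$. Its value is $1/N_j$ if it is active and $0$ otherwise.

There are at most $2^{17\ell}$ items, and the rank is at most $2^{16\ell+1}$. An item of $E_j$ has mean value $1/|E_j|$. An independent subset of $E_j$ always has value at most $\dim F_j/N_j\le2$.

A set with at most one leaf from each tree is independent, as one sees by looking at the coordinates of its largest level. Each tree has an active leaf with probability at least $1/2$. Hence
\begin{equation}\label{eq:prophet}
\eproph_{M_\ell}\ge\ell/2 .
\end{equation}

A \emph{collision} at an internal node is a pair of leaves $e,f$, one below each child of that node. If the node has height $i$, then the \emph{difference} $\phi(e)-\phi(f)$ of the collision lies in $F_i$.

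\begin{lemma}\label{lm:labels}
The labels can be chosen so that the following holds for every $1\le i<\ell$. The differences of any $2\dim F_i$ collisions at distinct nodes of height $i$ span a subspace of codimension less than $\kappa:=70\ell$ in $F_i$.
\end{lemma}

\begin{proof}
Choose all non-root labels independently and uniformly at random. Let $m:=\dim F_i$, and fix a sequence of $2m$ collisions at distinct nodes of height $i$. Their differences are independent random vectors. Each has the form $z-z'$ with $z,z'$ independent and uniform in $\{0,1\}^m$. An affine subspace of dimension $a$ contains at most $2^a$ vectors with $0/1$ entries, since its points are determined by $a$ suitable coordinates. So each difference lies in a given subspace of codimension at least $\kappa$ with probability at most $2^{-\kappa}$.

Suppose that the span of all $2m$ differences has codimension at least $\kappa$. Then at least $m$ of them lie in the span of their predecessors, which also has codimension at least $\kappa$. This has probability at most $4^m2^{-\kappa m}$. There are at most $n^{4m}$ sequences of collisions, and $4n^42^{-\kappa}\le1/4$. Thus the property fails for $i$ with probability at most $4^{-\dim F_i}$. These bounds sum to less than $1$.
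\end{proof}

From now on we fix such labels. For a set $R$ of items, let $c_i(R)$ be the codimension of $F_i\cap\Span\phi(R)$ in $F_i$. Once all items of $R$ have been admitted, at most $c_i(R)$ further items of $E_i$ can be selected.

\begin{lemma}\label{lm:block}
Let $d\ge1$ be an integer. Let $R\subseteq E_j$ contain each item independently with probability at most $p_j$, and suppose that $\Ex|R|\ge2^{-d}N_j$. Then
\[
\Ex[c_i(R)]\le4^{-\ell}N_i\qquad\text{for all }1\le i\le j-2d-1 .
\]
\end{lemma}

\begin{proof}
We may assume that $j\ge2d+2$. The \emph{mass} of a set of leaves is the expected number of its members in $R$. A \emph{cell} is the set of leaves below a node of depth $2d+1$ in level $j$. Every cell has mass at most $\eta:=2^{-2d-1}$.

Level $j$ has $2^dN_j$ nodes of depth $d$. For such a node $u$, let $y_u\le1$ be the mass of the leaves below it. The average of the $y_u$ is at least $2\eta$. Split the cells below $u$ into two groups whose masses differ by at most $\eta$, and call $u$ \emph{good} if $R$ meets both groups. A set of mass $z\le1$ is met with probability at least $1-e^{-z}\ge z/2$. So $u$ is good with probability at least $\max\{y_u-\eta,0\}^2/16$. By convexity, the expected number $\mu$ of good nodes satisfies
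\[
\mu\ge2^dN_j\,\eta^2/16=2^{-3d-6}N_j\ge2^{8\ell}.
\]
Different nodes are good independently. By Chebyshev's inequality, with probability at least $1-2^{2-8\ell}$ the number of good nodes is at least
\[
\mu/2\ge2^{-3d-7}N_j\ge8N_{j-d-1}\ge\sum_{h=1}^{j-d-1}2\dim F_h .
\]

Suppose that this happens. Each good node gives a collision inside $R$ at a node of its own subtree. That node has depth between $d$ and $2d$, and so height between $j-2d-1$ and $j-d-1$. For some height $h$ in this range we get at least $2\dim F_h$ collisions at distinct nodes. Lemma~\ref{lm:labels} gives $c_h(R)<\kappa$, and $F_i\subseteq F_h$ gives $c_i(R)<\kappa$.

In all cases $c_i(R)\le2N_i$. Therefore
\[
\Ex[c_i(R)]\le\kappa+2^{3-8\ell}N_i\le(\ell+8)2^{-8\ell}N_i\le4^{-\ell}N_i .\qedhere
\]
\end{proof}

Next we locate the levels from which a fixed threshold vector can profit. Let $S$ be a nonempty set of items, and put $m_j:=|S\cap E_j|/|E_j|$. The expected total value of $S\cap E_j$ is $m_j$, and its expected number of active items is $m_jN_j$. If $m_j>0$, let $d_j$ be the least positive integer with $m_j\ge2^{-d_j}$. The \emph{front} of $S$ is
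\[
h:=\max\{j-2d_j\,:\,m_j>0\},
\]
and $j^*$ denotes a level attaining the maximum. Since $m_j\le2^{1-d_j}$ whenever $m_j>0$, we have
\begin{equation}\label{eq:decay}
m_j\le2^{1-(j-h)/2}\qquad\text{for all }j .
\end{equation}

\subsection{Adversarial order}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Present the levels of $M_\ell$ in the order $\ell,\ell-1,\dots,1$. Fix a threshold vector, and let $S$ be the set of items that pass when they are active. We may assume that $S\ne\varnothing$. Let $h$ be its front.

The active items of $S\cap E_{j^*}$ are all admitted before any level $i<h$ arrives. By Lemma~\ref{lm:block} with $d=d_{j^*}$, each such level contributes at most $4^{-\ell}$ in expectation. For the other levels we use~\eqref{eq:decay}. The expected value of the gambler is therefore at most
\begin{equation}\label{eq:seven}
\ell4^{-\ell}+\frac{2}{1-2^{-1/2}}\le7 .
\end{equation}
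Together with~\eqref{eq:prophet}, this proves the theorem.
\end{proof}

\begin{lemma}\label{lm:lower_adv}
For every $t\ge1$ there is an $\mathbb F$-representable instance of rank at most $2^{17\ell}t$, together with an order, for which every $t$-round mechanism has ratio at least $\ell/18$.
\end{lemma}

\begin{proof}
Take the direct sum of $\ell t$ independent copies of our instance. Present the copies one after another, each in the order used above. The rank is at most $\ell t2^{16\ell+1}\le2^{17\ell}t$, and the prophet obtains at least $\ell^2t/2$ in expectation.

If the vector in force at the first item of a copy were kept throughout that copy, the copy would contribute at most $7$ in expectation, by~\eqref{eq:seven}. The vector changes inside at most $t$ copies, and no copy ever contributes more than $2\ell$. So the gambler obtains at most $7\ell t+2\ell t$ in expectation.
\end{proof}

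\subsection{Random order}

\begin{lemma}\label{lm:lower_rand}
Let $1\le t\le2^\ell$ and $w:=\lceil\log(2t)\rceil$. In random order, every $t$-round mechanism on $M_\ell$ has expected value at most $8w+7$.
\end{lemma}

\begin{proof}
At the start of a round, let $S$ be the set of items that have not yet arrived and that pass the new thresholds when active. Let $h$ be the front of $S$. The \emph{window} of the round is the set of levels $j$ with $|j-h|\le2w$. If $S$ is empty, the round contributes nothing and its window is empty.

\begin{claim}
Conditioned on the history at the start of a round, the items selected in that round from levels outside its window have expected value at most $5/t$.
\end{claim}

\begin{proof}
For an upper bound, we let the round continue until the end. The remaining items have their original independent distributions and arrive in uniformly random order. We generate this order by independent uniform marks in $[0,1]$.

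By~\eqref{eq:decay}, the levels $j>h+2w$ contribute at most $5\cdot2^{-w}$ in total. Consider a level $i<h-2w$, and put $a:=\lfloor(h-1-i)/2\rfloor\ge w$. The items of $E_i$ with marks at most $2^{-a}$ have expected total value at most $2^{-a}$.

Let $R$ be the set of active items of $S\cap E_{j^*}$ with marks at most $2^{-a}$. All of them are admitted before any item with a larger mark. Lemma~\ref{lm:block} applies with $d=d_{j^*}+a$, because $j^*-2d-1=h-2a-1\ge i$. Hence the items of $E_i$ with larger marks contribute at most $4^{-\ell}$.

Each value of $a$ arises from at most two levels. So the total outside the window is at most $9\cdot2^{-w}+\ell4^{-\ell}\le5/t$.
\end{proof}

Summing over the rounds, the items outside the windows contribute at most $5$. It remains to bound the total value of the items whose level lies in the current window when they arrive.

Let $U_u$ be the set of the last $u$ items in the order, and let
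\[
Y_u:=\max_j\frac{|U_u\cap E_j|}{|E_j|}.
\]
When $u$ items remain, the history determines both $U_u$ and the window, and the next item is uniform in $U_u$. An item of $E_j$ has mean value $1/|E_j|$. So this arrival contributes at most $(4w+1)Y_u/u$ in conditional expectation.

The set $U_u$ is a uniformly random $u$-subset of the items, whatever the mechanism does. Thus $|U_u\cap E_j|$ is hypergeometric, with variance at most its mean $u|E_j|/n$. It follows that
\[
\sum_{u=1}^n\frac{\Ex[Y_u]}u
\le\sum_{u=1}^n\frac1u\Bigl(\frac un+\sum_{j=1}^\ell\sqrt{\frac{u}{n|E_j|}}\Bigr)
\le1+2\sum_{j=1}^\ell|E_j|^{-1/2}\le2 .
\]
The expected value of the mechanism is at most $5+2(4w+1)$.
\end{proof}

\begin{lemma}\label{lm:lower_sched}
Every scheduled mechanism on $M_\ell$ has expected value at most $2\lceil\log\ell\rceil+3$.
\end{lemma}

\begin{proof}
Fix the schedule. Let $R_j(\tau)$ be the set of active items of $E_j$ admitted by time $\tau$. It contains each item independently with probability at most $p_j$. The function $m_j(\tau):=\Ex|R_j(\tau)|/N_j$ is non-decreasing and $1$-Lipschitz, and $m_j(0)=0$.

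Put $d:=\lceil\log\ell\rceil$ and $w:=2d+1$. Let $\tau_j$ be the first time at which $m_j$ reaches $2^{-d}$. Set $\tau_j:=1$ if there is no such time or if $j>\ell$. Let $\sigma_i:=\min_{j\ge i+w}\tau_j$.

In expectation, level $i$ contributes at most $2^{-d}$ up to time $\tau_i$. It contributes at most $4^{-\ell}$ after time $\sigma_i$: this is trivial if $\sigma_i=1$, and follows from Lemma~\ref{lm:block} otherwise. In between, it contributes at most the length of the possibly empty interval $(\tau_i,\sigma_i)$. For levels in the same residue class modulo $w$ these intervals are disjoint, since $\sigma_i\le\tau_j$ for $j\ge i+w$. The total is therefore at most $\ell2^{-d}+\ell4^{-\ell}+w\le2d+3$.
\end{proof}

\section{General matroids}

We now give mechanisms that match the bounds of Section~\ref{sec:lower}. Throughout this section $M$ is an arbitrary matroid of rank at most $r$.

\subsection{Adversarial order}

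\begin{lemma}\label{lm:upper_adv}
For $1\le t\le r$ there is a $(5+\ln(r/t))$-competitive $t$-round mechanism in adversarial order.
\end{lemma}

\begin{proof}
For $v>0$ let $Z(v):=r_M(\{e:X_e\ge v\})$ and $\rho(v):=\Ex[Z(v)]$. Let $M'$ be the matroid whose independent sets are those of $M$ with at most $t$ items. The greedy algorithm gives
\[
\eproph_M=\int_0^\infty\rho(v)\,dv,\qquad
\eproph_{M'}=\int_0^\infty\Ex[\min\{Z(v),t\}]\,dv .
\]

We compare two mechanisms. The common threshold $v$ selects $Z(v)$ items, each of value at least $v$. So one round guarantees $A:=\max_{v>0}v\rho(v)$. The maximum exists because $\rho$ is non-increasing, left-continuous and integrable.

The second mechanism is that of Kleinberg and Weinberg~\cite{KW12} for $M'$. It guarantees $B:=\eproph_{M'}/2$, and its threshold vector depends only on the set selected so far. We post a new vector after each of the first $t-1$ selections. This reproduces their mechanism up to and including the $t$-th selection, and later selections only add value.

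Deleting one item lowers $Z(v)$ by at most $1$, and at most $Z(v)$ items have this effect. The Efron--Stein inequality therefore gives $\operatorname{Var}Z(v)\le\rho(v)$. Since $\min\{z,t\}\ge z-z^2/(4t)$, whenever $\rho(v)\le t$ we have
\[
\Ex[\min\{Z(v),t\}]\ge\rho(v)-\frac{\rho(v)^2+\rho(v)}{4t}\ge\frac{\rho(v)}2 .
\]
If $\rho(v)>t$, then $v<A/t$ and $\rho(v)\le\min\{r,A/v\}$. Hence
\[
\eproph_M\le4B+\int_0^{A/t}\min\{r,A/v\}\,dv=4B+\bigl(1+\ln(r/t)\bigr)A .
\]
We use the mechanism with the larger of the guarantees $A$ and $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adversarial}]
Lemma~\ref{lm:upper_adv} is the upper bound. For the lower bound, apply Lemma~\ref{lm:lower_adv} with $\ell:=\lfloor\log(r/t)/17\rfloor$. If $\ell<2$, the trivial bound $1$ suffices.
\end{proof}

\subsection{Random order}

We use $x$, $v$ and $V$ from Section~\ref{sec:exante}. Call an item \emph{large} if $v_e>V$, and \emph{medium} if $V/(2r)<v_e\le V$.

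\begin{lemma}\label{lm:medium}
Either there is a $16$-competitive non-adaptive mechanism, or the sum of $x_ev_e$ over the medium items is at least $V/4$.
\end{lemma}

\begin{proof}
Since $\sum_ex_e\le r$, the items that are neither large nor medium contribute at most $V/2$ to $V$. So if the second alternative fails, the large items contribute at least $V/4$. The sum of $x_e$ over the large items is at most $1$. Post the $y$-thresholds, where $y=x/2$ on the large items and $y=0$ elsewhere. A large item $e$ is the only live item with probability at least $x_e/4$, and then it is selected. The expected value is at least $V/16$.
\end{proof}

A non-adaptive mechanism is both a $t$-round mechanism and a scheduled one, so we may assume the second alternative. Given $H\ge2$ and an integer $K$ with $H^K\ge2r$, we partition the medium items into classes
\[
C_s:=\{e\text{ medium}\,:\,VH^{-s}<v_e\le VH^{1-s}\},\qquad s=1,\dots,K .
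\]

\begin{algorithm}[h]
\caption{A $t$-round mechanism for random order, $t\ge8$}\label{alg:random}
\begin{algorithmic}[1]
\State Let $H:=t/4$ and $K:=\lceil\log(2r)/\log H\rceil$. Let $C$ be a class maximizing $\sum_{e\in C}x_ev_e$.
\State Let $y=x/2$ on $C$ and $y=0$ elsewhere. Draw the $y$-thresholds, and let $\mathcal J$ be given by Proposition~\ref{prop:ocrs} with $b=1/2$.
\State Maintain an auxiliary set $J$, initially empty. When a live item $e$ arrives, add it to $J$ if $J\cup\{e\}\in\mathcal J$.
\State Divide $[0,1]$ into $t$ equal phases. At the start of each phase, give $e$ its $y$-threshold if $J\cup\{e\}\in\mathcal J$, and the threshold $+\infty$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
For the lower bound, let $\ell:=\lfloor(\log r)/17\rfloor$. If $\ell\ge2$ and $t\le2^\ell$, combine Lemma~\ref{lm:lower_rand} with~\eqref{eq:prophet}. Otherwise $\log r/\log(2t)=O(1)$ and there is nothing to prove.

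For $t<8$ the upper bound follows from Lemma~\ref{lm:upper_adv}. For $t\ge8$ we use Algorithm~\ref{alg:random}. Since $\mathcal J$ is closed under subsets, every item added to $J$ is admitted. Call an admitted item \emph{surplus} if it is not added to $J$.

Fix an item $e$, and run Step 3 on all other items. Let $\tau$ be the first time at which $J\cup\{e\}\notin\mathcal J$, if there is one. This run agrees with the real run until $e$ arrives. So $e$ is surplus only if it is live and arrives in the phase containing $\tau$. The time $\tau$ is independent of the arrival time of $e$ and of whether $e$ is live. Hence $e$ is surplus with probability at most $y_e/t$.

Let $A$ be the final set of admitted items. Since $J\subseteq A$ is independent, the number of unselected items of $A$ is at most $|A|-|J|$, the number of surplus items. Also, $\max_{f\in C}v_f\le Hv_e$ for every $e\in C$. The expected value of the mechanism is therefore at least
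\[
\Ex\Bigl[\sum_{e\in J}v_e\Bigr]-\max_{f\in C}v_f\cdot\sum_{e\in C}\frac{y_e}t
\ge\Bigl(\frac12-\frac Ht\Bigr)\sum_{e\in C}y_ev_e
=\frac18\sum_{e\in C}x_ev_e\ge\frac V{32K}.
\]
Finally, $K=O(1+\log r/\log(2t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheduled}]
The lower bound follows from Lemma~\ref{lm:lower_sched} and~\eqref{eq:prophet} with $\ell:=\lfloor(\log r)/17\rfloor$. It is trivial if $\ell<2$.

For the upper bound, let $K\ge8$ be the least integer with $(K/4)^K\ge2r$, and let $H:=K/4$. Then $K=O(\log r/\log\log r)$. Divide $[0,1]$ into $K$ equal phases. In phase $s$, the items of $C_s$ have their $x$-thresholds and all other items have the threshold $+\infty$.

Each medium item $e$ is admitted independently with probability $x_e/K$. The items admitted by the end of phase $s$ are exactly the admitted items of $C_1\cup\dots\cup C_s$. By~\eqref{eq:nullity} with $b=1/K$, the expected number of items admitted but not selected in phase $s$ is at most $K^{-2}\sum_{e\in C_1\cup\dots\cup C_s}x_e$. Each such item is worth at most $VH^{1-s}$. For $e\in C_a$ we have $\sum_{s\ge a}VH^{1-s}\le2Hv_e$. So the expected value of the mechanism is at least
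\[
\Bigl(\frac1K-\frac{2H}{K^2}\Bigr)\sum_{e\text{ medium}}x_ev_e\ge\frac V{8K}.\qedhere
\]
\end{proof}

\section{$k$-column sparse matroids}

\subsection{Upper bound}

Let $\phi:E\to\mathbb F^m$ represent $M$, with at most $k$ nonzero coordinates in each vector. Let $x$ be as in Section~\ref{sec:exante}, and put $y:=x/12$ and $R:=R(y)$. For a subspace $U$, let $R[U]$ be the span of those vectors $\phi(e)$, $e\in R$, that lie in $U$.

\begin{lemma}\label{lm:chain}
There are subspaces $\{0\}=U_0\subseteq\dots\subseteq U_h=\mathbb F^m$ and sets of coordinates $Z_0\subseteq\dots\subseteq Z_h$ such that:
\begin{itemize}
\item[(a)] if $\phi(e)\in U_j\setminus U_{j-1}$, then $P\bigl[\phi(e)\in U_{j-1}+R[U_j]\bigr]\le1/2$;
\item[(b)] no nonzero vector of $U_j$ vanishes on all of $Z_j$;
\item[(c)] for $j<h$, every vector supported on $Z_j$ lies in $U_{j+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
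Choose $h$ with $3^h>m$. Start with $U_h=\mathbb F^m$ and $Z_h=\{1,\dots,m\}$, and with $U_j=\{0\}$ and $Z_j=\varnothing$ for $j<h$. Apply the following steps, in any order, as long as possible.
\begin{itemize}
\item[(I)] If (a) fails for an item $e$ and an index $j\ge1$, enlarge $U_{j-1}$ by $\phi(e)$.
\item[(II)] If a nonzero vector $z\in U_j$ vanishes on $Z_j$, choose a coordinate $c$ with $z_c\ne0$. Add $c$ to $Z_j,\dots,Z_h$, and enlarge $U_{j+1},\dots,U_h$ by the unit vector of $c$.
\end{itemize}
Both steps preserve the inclusions and (c). Each step enlarges a subspace or a set of coordinates, so the process stops, and then (a) and (b) hold. It remains to show that $U_0$ is still $\{0\}$. Let $d_j$ be the final dimension of $U_j$.

The vectors $z$ used in steps (II) with index $j$ are linearly independent, because each vanishes on the coordinates chosen for the earlier ones and is nonzero on its own. So there are at most $d_j$ such steps.

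Next, fix $j<h$ and let $G$ be the final value of $U_{j+1}$. Consider the potential
\[
\Phi(U):=\Ex\bigl[\dim(U+R[G])-\dim U\bigr]\ge0 .
\]
Since $x\in P_M$, we have $\Phi(\{0\})\le\sum_{e:\phi(e)\in G}y_e\le d_{j+1}/12$. Enlarging $U$ by a vector $z\notin U$ lowers $\Phi$ by exactly $P[z\in U+R[G]]$. Thus $\Phi(U_j)$ never increases. The current $U_{j+1}$ is always contained in $G$, so each step (I) that enlarges $U_j$ lowers $\Phi(U_j)$ by more than $1/2$. There are therefore at most $d_{j+1}/6$ such steps.

Counting both ways in which $U_j$ can grow, we obtain
\[
d_j\le\frac{d_{j+1}}6+\sum_{i<j}d_i\qquad\text{for }0\le j<h .
\]
By induction on $j$ this gives $d_j\le d_{j+1}/3$, since the earlier inequalities bound the sum by $d_j/2$. Hence $d_0\le m/3^h<1$.
\end{proof}

The \emph{level} of an item $e$ is the index $j$ with $\phi(e)\in U_j\setminus U_{j-1}$. The \emph{guard} of level $j$ is the set $G_j:=Z_j\setminus Z_{j-2}$, where $Z_{-1}:=\varnothing$. Every coordinate belongs to at most two guards.

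\begin{lemma}\label{lm:guard}
If $j\ge1$ and $z\in U_j$ vanishes on $G_j$, then $z\in U_{j-1}$.
\end{lemma}

\begin{proof}
Let $z'$ agree with $z$ on $Z_{j-2}$ and be zero elsewhere. By (c), $z'\in U_{j-1}$. The vector $z-z'$ lies in $U_j$ and vanishes on $Z_j$, so $z=z'$ by (b).
\end{proof}

\begin{algorithm}[h]
\caption{A non-adaptive $192k$-competitive mechanism}\label{alg:sparse}
\begin{algorithmic}[1]
\State Construct the chains of Lemma~\ref{lm:chain}.
\State Mark each level independently with probability $1/(4k)$.
\State Call an item $e$ of level $j$ \emph{open} if $j$ is marked and $\phi(e)$ vanishes on the guard of every marked level $i<j$.
\State Give the open items their $y$-thresholds, and all other items the threshold $+\infty$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sparse}]
We use Algorithm~\ref{alg:sparse}. Let $e$ be an item of level $j$. The support of $\phi(e)$ meets at most $2k$ guards. So $e$ is open with probability at least $\frac1{4k}(1-\frac{2k}{4k})=\frac1{8k}$.

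Suppose that $e$ is open and live but is not selected. Then
\[
\phi(e)=z_<+z_=+z_>,
\]
where the three vectors are linear combinations of other admitted items with levels smaller than, equal to and larger than $j$, respectively. The equation shows that $z_>\in U_j$. Level $j$ is marked, so $z_>$ vanishes on $G_j$. By Lemma~\ref{lm:guard}, $z_>\in U_{j-1}$. Hence $\phi(e)$ is spanned by $U_{j-1}$ and the items of level $j$ in $R\setminus\{e\}$.

By (a), this last event has probability at most $1/2$. It is independent of the marks and of whether $e$ is live. So $e$ is selected with probability at least
\[
\frac1{8k}\cdot\frac{x_e}{12}\cdot\frac12=\frac{x_e}{192k},
\]
and the expected value of the mechanism is at least $V/(192k)$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sparse}]
Let $D:=4^{k+1}k$. Take a complete $D$-ary tree with layers $1,\dots,k$, so that layer $s$ has $D^{s-1}$ nodes. The nodes are the coordinates, and $\chi_u$ is the unit vector of the node $u$. Let $u$ be in layer $s$, and let $u_1,\dots,u_s=u$ be its path from the root. For each $\lambda\in\{0,1\}^{s-1}$, the node $u$ has an item with vector
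\[
\chi_u+\sum_{i<s}\lambda_i\chi_{u_i}.
\]
This item is independently active with probability $2^{1-s}$. Its value is $D^{1-s}$ if it is active and $0$ otherwise. The matroid is $k$-column sparse. A set with at most one item from each node is independent, so the prophet obtains at least $k/2$ in expectation.

Present the layers in the order $k,\dots,1$, with the items of each node consecutive. Fix a threshold vector, and let $S_u$ be the set of items of $u$ that pass when active.

At any moment, let $W$ be the span of the selected items. Call a node $u$ \emph{covered} if $W$ contains a vector that is supported on the path to $u$ and is nonzero at $u$. Covered nodes stay covered. The number of covered nodes on the path to $u$ equals the dimension of the space of vectors in $W$ supported on that path. So selecting an item of $u$ always covers a new node, either $u$ or a proper ancestor of $u$.

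Consider the moment just before the items of a node $u$ in layer $s$ arrive. Call $u$ \emph{free} if it is uncovered at this moment, and let $a(u)$ be the number of its proper ancestors that are uncovered at this moment. Call $u$ \emph{heavy} if $|S_u|>2^{s-1-a(u)}$.

If $u$ is heavy, then two items of $S_u$ agree on all covered proper ancestors. Independently of the past, both are active with probability at least $4^{-k}$. In that case their difference enters $W$ and covers a new proper ancestor. The layers $1,\dots,s-1$ have at most $2D^{s-2}$ nodes. So the expected number of heavy nodes in layer $s$ is at most $2\cdot4^kD^{s-2}$.

Now count the active items selected in layer $s$. At most $2D^{s-2}$ of them newly cover a proper ancestor. Each of the others newly covers its own node, which must be free, and this happens at most once per node. If $u$ is not heavy, the conditional probability that $S_u$ contains an active item is at most $2^{-a(u)}$.

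Let $f(u)$ be the number of free proper ancestors of $u$. These ancestors are processed after $u$ and are still uncovered then, so $f(u)\le a(u)$. The expected value of the gambler is therefore at most
\[
\frac{k(2+2\cdot4^k)}D+\Ex\Bigl[\sum_{s=1}^kD^{1-s}\sum_{u\text{ free in layer }s}2^{-f(u)}\Bigr].
\]
The first term is at most $1$. The expression inside the expectation is the average, over all paths from the root to a leaf, of the sum of $2^{-f(u)}$ over the free nodes of the path. Along a path these nodes have $f=0,1,2,\dots$, so each such sum is at most $2$. The gambler obtains at most $3$ in expectation, and the ratio is at least $k/6$.
\end{proof}

\end{document}
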